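# Utility or voting: a dichotomy under mild continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preferences, not assumed complete or transitive, over alternatives with finitely many attributes, each with a connected $T_1$ domain. Extending the mild continuity of Goswami, Mitra and Sen, we require strict preference and incomparability to survive small changes only between *totally different* alternatives, those that differ in every attribute. We also require that indifferent alternatives can replace each other in any comparison. On totally different pairs, such a preference either agrees with a complete, transitive and continuous preference, or is a voting rule: strict preference depends only on which alternative is higher in each attribute. If the preference is transitive, strictly ranks one such pair and leaves another incomparable, the rule is unanimity of a fixed set of attributes. On $\mathbb R^n_+$, the transitive, strong monotone preferences without ties that meet our continuity conditions on every coordinate slice are exactly the unanimity rules of finitely many lexicographic trees.

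**Keywords:** mild continuity; incomplete preferences; noncompensation; oligarchy; lexicographic trees

## 1 Introduction

An individual comparing two products with several attributes can proceed in two familiar ways. She can trade gains in some attributes against losses in others, as a utility maximizer does. Or she can note which product is higher in each attribute, ignore the sizes of the differences, and let the attributes vote. Voting may leave her undecided, as under the Pareto rule, or lead her into cycles, as under majority rule. This paper shows that a weak form of continuity, together with a consistency condition on indifference, leaves no third way of comparing products that differ in every attribute.

Our starting point is the characterization of lexicographic preferences by Goswami, Mitra and Sen (2022), henceforth GMS. They observe that these preferences are *mildly continuous*: small changes do not upset a strict preference between totally different alternatives. GMS assume completeness and transitivity. Their closing remark points out that their axioms no longer force a lexicographic preference when either is dropped, the Pareto order being one example.

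### 1.1 Continuity, completeness and transitivity

Under full continuity on a connected space, these two assumptions are largely redundant. Eilenberg (1941) and Sonnenschein (1965) derive transitivity for complete preferences, under conditions on indifference. Schmeidler (1971) derives completeness for nontrivial transitive preferences. Khan and Uyanık (2021, Theorem 2) unify these results. They show that a nontrivial relation with closed weak contour sets and open strict contour sets is both complete and transitive, provided indifferent alternatives can replace each other. They also treat spaces with several components, as do Gorno and Rivello (2026). All these results impose continuity at every pair of alternatives.

The Pareto and majority rules show that the conclusion fails if continuity is imposed only at totally different pairs. We ask: *exactly which failures of completeness and transitivity does mild continuity permit?*

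### 1.2 The results

We keep the hypotheses of Khan and Uyanık on a product of connected $T_1$ spaces, but impose continuity only at totally different pairs. On those pairs, the preference is then of *utility type* or of *voting type* (Theorem 1). No monotonicity or separability is assumed. The attribute domains need not even be ordered to begin with.

The conclusion is global. A single incomparable totally different pair, or a single cycle of such pairs, implies that one voting rule determines strict preference between all totally different alternatives.

Under the same hypotheses, a nontrivial transitive preference that is not of utility type is an oligarchy of attributes (Theorem 2). Among strong monotone preferences on $\mathbb R^2_+$, the Pareto order is the only one that is not both complete and transitive (Corollary 3).

Theorem 1 does not describe pairs that share the level of some attribute. For transitive, strong monotone preferences without ties on $\mathbb R^n_+$, we describe all pairs by imposing the continuity conditions on coordinate slices (Theorem 3). We also extend the dichotomy to linear, possibly dependent, attributes on an open convex set (Theorem 4).

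### 1.3 Noncompensation

Fishburn (1975) and Petri and Voorneveld (2016) assume noncompensation, which says that only the signs of attribute differences matter. Independence conditions play the same role in the oligarchy theorems of Gibbard (2014) and Weymark (1984), and in the characterization of priority rules by Andréka et al. (2002). GMS replace noncompensation by a weaker condition on unhappy sets. Here noncompensation on totally different pairs is a conclusion. Table 1 gives four preferences that satisfy our axioms.

**Table 1 Examples of the two types**

| | Perfect substitutes | Lexicographic | Pareto order | Majority (Example 1) |
|---|:-:|:-:|:-:|:-:|
| Complete | ✓ | ✓ | | ✓ |
| Transitive | ✓ | ✓ | ✓ | |
| Utility type | ✓ | ✓ | | |
| Voting type | | ✓ | ✓ | ✓ |

Section 2 sets out the framework and Section 3 gives the main result. Section 4 draws its consequences and Section 5 examines the assumptions. The longer proofs are in the Appendix.

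## 2 The analytical framework

Let $N=\{1,\ldots,n\}$, $n\ge1$. The domain $X_i$ of attribute $i$ is a connected topological space with at least two points, in which single points are closed ($T_1$). The set of alternatives is $X=\prod_iX_i$. The leading case is $X=\mathbb R^n_+$.

A set is *clopen* if it is both closed and open. Every nonempty open subset of $X_i$ is infinite, since a finite one would contain a clopen singleton. Hence any product of cofinite sets is open and dense in $X$. This applies to
$$D(x):=\{y\in X\mid y_i\ne x_i\text{ for all }i\in N\},$$
the set of alternatives *totally different* from $x$, and to finite intersections of such sets.

A *preference* is a reflexive relation $\succsim$ on $X$, with strict part $\succ$ and indifference $\sim$. We write $x\bowtie y$ if neither $x\succsim y$ nor $y\succsim x$. Each ordered pair has exactly one *verdict* $v(x,y)\in\{\succ,\prec,\sim,\bowtie\}$, and $v(x,y)$ determines $v(y,x)$.

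A preference is *nontrivial* if it strictly ranks some totally different pair. It has *no ties* if $x\sim y$ implies $x=y$. On $\mathbb R^n_+$ it is *strong monotone* if $x\ge y$ and $x\ne y$ imply $x\succ y$. The *Pareto order* is the coordinatewise relation $\ge$. A complete preference is *continuous* if its strict contour sets are open.

**Result 1** (Debreu 1954). *A complete, transitive and continuous preference on a connected separable space has a continuous utility function.*

### 2.1 The axioms

**Axiom 1** (substitutable indifference). If $x\sim y$, then $v(x,z)=v(y,z)$ for all $z\in X$.

**Axiom 2** (mild continuity). For every $x$, the sets $\{y\in D(x)\mid x\succ y\}$ and $\{y\in D(x)\mid y\succ x\}$ are open.

**Axiom 3** (mild continuity of incomparability). For every $x$, the set $\{y\in D(x)\mid x\bowtie y\}$ is open.

Khan and Uyanık call Axiom 1 semi-transitivity with a transitive symmetric part. It holds for every transitive preference and every preference without ties. Axiom 2 perturbs one alternative at a time, so it is implied by the definition of GMS. Axiom 3 is vacuous for complete preferences. Given Axiom 2, it says that both weak contour sets of $x$ are closed relative to $D(x)$.

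### 2.2 Some useful concepts

#### 2.2.1 Signs and the two types

Attribute $i$ is *orderable* if $X_i$ has a strict linear order whose rays $\{t\mid t>s\}$ and $\{t\mid t<s\}$ are open. Fix such an order for each orderable attribute, using the usual one on real intervals. By connectedness, the points strictly between two distinct points form a nonempty open set.

For distinct $s,t\in X_i$, the *sign* of $(s,t)$ is $+1$ if $s>t$, is $-1$ if $s<t$, and is $0$ if $i$ is not orderable. For totally different $x,y$, let $\sigma(x,y)$ be the vector of signs of the pairs $(x_i,y_i)$. Let $\Sigma$ be the set of all such vectors. Note that $\sigma(x,\cdot)$ is locally constant on $D(x)$.

An alternative $x$ is *unranked* if there is no $y\in D(x)$ with $x\succ y$ or $y\succ x$.

**Definition 1** A preference is of *utility type* if it agrees on all totally different pairs with some complete, transitive and continuous preference.

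**Definition 2** A preference is of *voting type* if there is a set $W\subseteq\Sigma$ with $W\cap(-W)=\varnothing$ such that, for all totally different $x,y$:

(a) $x\succ y$ if and only if $\sigma(x,y)\in W$;

(b) $x\sim y$ only if both $x$ and $y$ are unranked.

**Remark 1** If $x$ has no highest or lowest level in any orderable attribute, then $\sigma(x,\cdot)$ takes every value in $\Sigma$. So when $W\neq\varnothing$, clause (b) allows indifference only between alternatives with extreme levels. For a strong monotone preference on $\mathbb R^n_+$, it allows none.

**Example 1** On $\mathbb R^3_+$, prefer the alternative that is higher in more attributes, and use the lexicographic order if the counts are equal. This preference is complete, strong monotone and of voting type. It has no ties and satisfies Axioms 1–3. It has the cycle $(3,2,1)\succ(2,1,3)\succ(1,3,2)\succ(3,2,1)$.

#### 2.2.2 Compensable alternatives and conflicts

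**Definition 3** An alternative $x$ is *compensable* if $x\sim p$ for some $p\in D(x)$.

If $x$ is not compensable, Axioms 2–3 make $v(x,\cdot)$ locally constant on $D(x)$.

**Definition 4** A *conflict* is an ordered triple $(x,y,z)$ of pairwise totally different alternatives, no two of them indifferent, such that
$$v(x,y)\ne v(x,z)\quad\text{and}\quad v(y,x)\ne v(y,z).$$

The cycle in Example 1 is a conflict. So is $((1,2),(2,1),(3,3))$ under the Pareto order. The following lemma, proved in the Appendix, shows that conflicts exclude compensation and persist as their entries vary.

**Lemma 1** *Suppose Axioms 1–3 hold and $(x,y,z)$ is a conflict.*

(i) *Neither $x$ nor $y$ is compensable.*

(ii) *Let $K$ be the set of pairwise totally different triples with the same three verdicts as $(x,y,z)$. Fix alternatives $a,b$ in any two positions. The set of alternatives that complete them to a member of $K$ is clopen in $D(a)\cap D(b)$.*

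## 3 Preferences over totally different alternatives

### 3.1 Preferences with and without conflicts

The presence of a conflict decides the type. Both propositions are proved in the Appendix.

**Proposition 1** *A nontrivial preference that satisfies Axioms 1–3 and has no conflict is of utility type.*

**Proposition 2** *Suppose Axioms 1–3 hold. If there is a conflict, or if no alternative is compensable, then the preference is of voting type.*

The idea of Proposition 2 is to carry one conflict across the whole space using Lemma 1(ii). By Lemma 1(i), this removes indifference from a dense open set. Without indifference, a verdict can change only when a sign changes.

### 3.2 The main result

**Theorem 1** *Let $\succsim$ be a preference on $X$ that satisfies Axiom 1. Then (M1) and (M2) are equivalent.*

(M1) *The preference satisfies Axioms 2 and 3.*

(M2) *The preference is of utility type or of voting type, and $\{y\in D(x)\mid y\sim x\}$ is closed in $D(x)$ for every $x$.*

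**Proof** (M1)$\Rightarrow$(M2): The closedness is immediate from the axioms. If no totally different pair is strictly ranked, the preference is of voting type with $W=\varnothing$. Otherwise Proposition 1 or Proposition 2 applies.

(M2)$\Rightarrow$(M1): For utility type, Axiom 2 follows from continuity and Axiom 3 is vacuous. For voting type, Axiom 2 holds because $\sigma(x,\cdot)$ is locally constant. The set in Axiom 3 is the open set $\{y\in D(x)\mid\sigma(x,y)\notin W\cup(-W)\}$ with a relatively closed set removed. ∎

The theorem lets finitely many comparisons identify the type.

**Corollary 1** *Suppose Axioms 1–3 hold.*

(i) *If some alternative is indifferent to one totally different alternative and strictly ranked against another, the preference is of utility type.*

(ii) *If two totally different alternatives are incomparable, or there is a strict cycle whose consecutive members are totally different, the preference is of voting type.*

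**Proof** The hypothesis of (i) contradicts Definition 2(b). Either hypothesis of (ii) contradicts Definition 1. ∎

**Remark 2** When $n=1$, a nontrivial preference of either type is complete and transitive. So for reflexive relations on connected $T_1$ spaces, the theorem of Khan and Uyanık stated in Section 1.1 is the one-attribute case of Theorem 1.

## 4 Oligarchies, majorities and lexicographic preferences

### 4.1 Transitive preferences

**Definition 5** A preference of voting type is an *oligarchy* of $S$ if $S$ is a nonempty set of orderable attributes and, possibly after reversing some of their orders, for all totally different $x,y$,
$$x\succ y\iff x_i>y_i\text{ for all }i\in S.$$

The next lemma is the usual three-alternative argument behind oligarchy theorems.

**Lemma 2** *A nontrivial transitive preference of voting type is an oligarchy.*

**Proof** Let $\tau,\tau'\in W$ and let $\rho_i\in\{\tau_i,\tau'_i\}$ for all $i$. There are pairwise totally different $x,y,z$ with $\sigma(x,y)=\tau$, $\sigma(y,z)=\tau'$ and $\sigma(x,z)=\rho$. Indeed, if $\tau_i=\tau'_i\ne0$, put $y_i$ between the other two levels. If $\tau_i\ne\tau'_i$, put $y_i$ above both or below both, which leaves their order free. For an attribute that is not orderable, take any three distinct levels.

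Transitivity gives $\rho\in W$. So $W$ is the product of its coordinate projections. Let $S$ consist of the orderable attributes whose projection is a singleton. It is nonempty because $W\ne-W$. ∎

**Theorem 2** *A nontrivial transitive preference that satisfies Axioms 2 and 3 is either of utility type or an oligarchy of at least two attributes, but not both.*

**Proof** Transitivity implies Axiom 1, so Theorem 1 and Lemma 2 apply. An oligarchy of $\{i\}$ is of utility type, since it agrees on totally different pairs with the ranking by attribute $i$. Under a larger oligarchy, take $x$ with no extreme levels and $y\in D(x)$ on which the oligarchs disagree. By Remark 1, $x\bowtie y$, which excludes utility type. ∎

### 4.2 Complete preferences

For complete preferences we obtain an analogue of the theorem of May (1952), in which the restriction to ordinal information is derived.

**Corollary 2** *Let $\succsim$ be a complete preference on $\mathbb R^n_+$ satisfying Axioms 1 and 2. Suppose that:*

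(a) *verdicts on totally different pairs are unchanged when the same permutation of attributes is applied to both alternatives;*

(b) *$x\succsim y$, $x'\ge x$ and $x'\ne x$ imply $x'\succ y$.*

*Then either $\succsim$ is of utility type, or $n$ is odd and totally different pairs are ranked by simple majority.*

**Proof** Suppose $\succsim$ is of voting type. It is strong monotone by (b). By Remark 1 and completeness, $W$ contains exactly one of $\tau,-\tau$ for each $\tau\in\Sigma$. By (a), membership depends only on the number $k$ of positive signs, and by (b) it is preserved when $k$ rises. So $k=n/2$ is impossible, and $k$ wins exactly when $k>n/2$. ∎

### 4.3 Lexicographic preferences with two attributes

**Corollary 3** *A strong monotone preference on $\mathbb R^2_+$ that satisfies Axioms 1–3 is either the Pareto order, or complete, transitive and of utility type.*

**Proof** Pairs that are not totally different are ordered by $\ge$, so strong monotonicity settles them. For voting type we have $(+1,+1)\in W$. If $W$ has no other element, we get the Pareto order. Otherwise one attribute decides all totally different pairs, and the preference is of utility type.

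So suppose it is of utility type, with a continuous utility $u$ on totally different pairs. It is then complete. By strong monotonicity and continuity, $u$ is nondecreasing, so $x\succsim y$ always implies $u(x)\ge u(y)$.

Suppose $x\succsim y\succsim z\succ x$. By Axiom 1, all three comparisons are strict. The three utilities are equal, so no two of the alternatives are totally different. They therefore form a strict cycle of the Pareto order, which is impossible. ∎

A preference of utility type on $\mathbb R^2_+$ is mildly continuous in the sense of GMS. So in their two-attribute characterization, completeness and transitivity can be replaced by Axioms 1 and 3, once the Pareto order is excluded.

### 4.4 Lexicographic trees

Let $X=\mathbb R^n_+$. A *slice* $Q$ is obtained by leaving a nonempty set $T(Q)$ of attributes free and fixing the others at given levels. The restriction of $\succsim$ to $Q$ is a preference on $\mathbb R_+^{T(Q)}$. The induced preferences of GMS correspond to slices whose fixed levels are zero.

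**Definition 6** A *lexicographic tree* $\lambda$ assigns an attribute $\lambda(Q)\in T(Q)$ to each slice. To compare $x\ne y$, start with $Q=X$. If they differ in attribute $\lambda(Q)$, that attribute is *decisive* and the higher alternative is preferred. Otherwise fix that attribute at their common level and repeat on the resulting slice.

By induction on $n$, this defines a strong monotone linear order $\succsim_\lambda$. These are conditionally lexicographic preferences, as studied on finite domains by Booth et al. (2010).

**Theorem 3** *For a preference $\succsim$ on $\mathbb R^n_+$, (T1) and (T2) are equivalent.*

(T1) *It is transitive and strong monotone, has no ties, and its restriction to every slice satisfies Axioms 2 and 3.*

(T2) *There are lexicographic trees $\lambda_1,\ldots,\lambda_m$, with $1\le m\le n!$, such that $x\succsim y$ if and only if $x\succsim_{\lambda_k}y$ for all $k$.*

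The proof is in the Appendix. It shows that the oligarchies of the slices satisfy conditional versions of the heritage and outcast properties, and then adapts the decomposition of Aizerman and Malishevski (1981).

## 5 Discussion on the axioms

### 5.1 Dependent attributes

Attributes need not vary independently. Let $X\subseteq\mathbb R^d$ be nonempty, open and convex, and let the attributes be nonconstant affine functions $f_1,\ldots,f_n$. Read the axioms and Definition 1 with $D(x)=\{y\in X\mid f_i(y)\ne f_i(x)\text{ for all }i\}$.

**Theorem 4** *In this setting, a nontrivial preference satisfying Axioms 1–3 is of utility type, or else its verdict on totally different $x,y$ is never indifference and depends only on the signs of $f_i(x)-f_i(y)$. If in the latter case it is transitive, there are a nonempty $S\subseteq N$ and signs $\epsilon_i\in\{-1,1\}$ such that, for totally different $x,y$,*
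$$x\succ y\iff\epsilon_if_i(x)>\epsilon_if_i(y)\text{ for all }i\in S.$$

The proof is in the Appendix. For example, let $X$ be the full-support lotteries over finitely many prizes and let each $f_i$ be an expectation. The displayed formula is then an expected multi-utility representation (Dubra et al. 2004) on totally different pairs, obtained without the independence axiom.

### 5.2 Slightly stronger continuity

On $\mathbb R^n_+$ with $n\geq2$, strengthen Axioms 2–3 as follows. Whenever two alternatives agree in *at most one* attribute, any verdict other than indifference survives small changes in either of them. Then every nontrivial preference satisfying Axiom 1 is of utility type.

To see this, suppose it is of voting type. By Remark 1, verdicts on totally different positive alternatives are a function $F$ of their signs. Suppose $F$ depends on sign $i$ when the other signs are $\tau$. By the stronger continuity, positive $x,z$ with $x_i=z_i$ and other signs $\tau$ are indifferent. Any two positive alternatives with the same $i$th level have such a $z$ in common, so they are indifferent too.

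If $F$ depended on two signs, all positive alternatives would thus be indifferent, contradicting nontriviality. So one attribute decides, and the preference is of utility type.

### 5.3 Robustness of the axioms

None of the three axioms can be dropped from the dichotomy. On $\mathbb R^2_+$, let $u(x)=2x_1+x_2$ and $u'(x)=x_1+2x_2$.

**Example 2 (only Axiom 1 fails)** Let $x\succsim y$ if and only if $u(x)\ge u(y)-1$. Along the diagonal, indifference is intransitive and strict preference depends on the size of the difference. So the preference is of neither type.

**Example 3 (only Axiom 2 fails)** Let $x\succsim y$ if and only if $u(x)\ge u(y)$ and $u'(x)\ge u'(y)$. Then $(2,0)\bowtie(0,2)$ and $(5,0)\succ(0,2)$, which excludes both types.

**Example 4 (only Axiom 3 fails)** Let $x\succsim y$ if and only if $x=y$, or both $u(x)>u(y)$ and $u'(x)>u'(y)$. The same two comparisons exclude both types.

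**Example 5 (the indifference allowed in Definition 2 can occur)** On $[0,1]^2$, let $x\succsim y$ if and only if $x=y$, or $x_i>y_i$ for both $i$, or $\{x,y\}=\{(0,1),(1,0)\}$. This is a transitive oligarchy satisfying Axioms 1–3, in which two totally different corners are indifferent.

## Appendix

We repeatedly use the following consequence of Axioms 2–3:
$$\text{if }w\in D(x)\text{ is in the closure of }\{z\mid v(x,z)=\alpha\},\text{ then }v(x,w)\in\{\alpha,\sim\}.\tag{1}$$
If $x\sim p$, then $v(x,\cdot)=v(p,\cdot)$. In that case (1) and the openness statements of Axioms 2–3 hold with $D(x)\cup D(p)$ in place of $D(x)$.

**Lemma A1** *Let $y\in X$. Let $Y=D(y)$, or let $Y=D(y)\cap(D(x)\cup D(p))$ for some totally different $x,p$. Then $y$ is in the closure of every nonempty set $C$ that is clopen in $Y$.*

**Proof** The first case follows from the second by intersecting $C$ with a dense set $D(x)\cup D(p)$. For the second, let $\prod_iO_i$ be an open neighborhood of $y$, and choose $z\in C\cap D(x)\cap D(p)$.

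Since $x_1\ne p_1$, we have $(s,z_{-1})\in Y$ for every $s\ne y_1$. So $C_1=\{s\mid(s,z_{-1})\in C\}$ is nonempty and clopen in $X_1\setminus\{y_1\}$. It is open in $X_1$, and by connectedness it is not closed. Hence its closure contains $y_1$.

The nonempty open set $C_1\cap O_1$ is infinite, so we can replace $z_1$ by one of its points other than $x_1,p_1$. Repeating this for the other attributes gives a point of $C\cap\prod_iO_i$. ∎

**Proof of Lemma 1** (i) We adapt the clopen set argument of Schmeidler (1971). Suppose $x\sim p$ with $p\in D(x)$. Put $\alpha=v(x,z)$, $\beta=v(y,z)$, $Y=D(y)\cap(D(x)\cup D(p))$ and
$$C=\{w\in Y\mid v(x,w)=\alpha,\ v(y,w)=\beta\}.$$
This set is open and contains $z$. By the definition of a conflict,
$$v(x,y)\notin\{\alpha,\sim\}\quad\text{and}\quad v(y,x)\notin\{\beta,\sim\}.\tag{2}$$

Let $w\in Y$ be in the closure of $C$. By (1), $v(x,w)\in\{\alpha,\sim\}$ and $v(y,w)\in\{\beta,\sim\}$. If $w\sim x$, then $v(y,w)=v(y,x)$. If $w\sim y$, then $v(x,w)=v(x,y)$. Both contradict (2), so $w\in C$.

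Thus $C$ is clopen in $Y$, and $y$ is in its closure by Lemma A1. Now (1) gives $v(x,y)\in\{\alpha,\sim\}$, contradicting (2). So $x$ is not compensable. Neither is $y$, since $(y,x,z)$ is also a conflict.

(ii) The set is open by Axioms 2–3, and we may assume it is nonempty. Every member of $K$ is a conflict. If the first two entries are fixed, they are not compensable by (i). Their verdicts are then locally constant, so the set is relatively closed.

Suppose the second and third entries are fixed at $a,b$, and let $w\in D(a)\cap D(b)$ be in the closure of the set. As $a$ is not compensable, $v(a,w)=v(y,x)$. By (1), either $v(b,w)=v(z,x)$ or $w\sim b$. The latter would give $v(a,w)=v(a,b)=v(y,z)\ne v(y,x)$. Hence $(w,a,b)\in K$. The remaining case is symmetric. ∎

**Proof of Proposition 1**

*Step 1: On a pairwise totally different triple, $\succsim$ is transitive, and strict preference and incomparability do not both occur.*

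If two members are indifferent, this follows from Axiom 1. Otherwise, as there is no conflict, at most one member has different verdicts against the other two. Label the triple so that $v(y,x)=v(y,z)$ and $v(z,x)=v(z,y)$. Then $v(y,x)=v(x,z)=v(y,z)$. So either all three pairs are incomparable or the triple is strictly linearly ordered.

*Step 2: Totally different alternatives are comparable.*

Suppose $x\bowtie y$ with $y\in D(x)$, and take totally different $a\succ b$. By Axiom 2 and density, we can perturb first $a$ and then $b$ so that all four alternatives are pairwise totally different. By Step 1, $a$ is not strictly ranked against $x$ or $y$. By Axiom 1, it is not indifferent to both. So, say, $a\bowtie x$. Then $\{x,a,b\}$ violates Step 1.

*Step 3: For $x,y\in X$, define the open set*
$$B(x,y)=\{z\in D(x)\cap D(y)\mid x\succ z\succ y\}.$$
*If $x,y$ are totally different and $x\succ y$, this set is nonempty.*

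Otherwise $U=\{z\in D(y)\mid z\succ y\}$ and $L=\{z\in D(x)\mid x\succ z\}$ are disjoint open sets with $x\in U$ and $y\in L$. If $x$ were not compensable, $L$ would be clopen in $D(x)$. Lemma A1 would put $x$ in its closure, which is impossible.

So $x\sim p$ for some $p\in D(x)$. Let $Y=D(y)\cap(D(x)\cup D(p))$. The set $U\cap Y$ is open and nonempty. Let $w\in Y$ be in its closure, so that $w\succsim y$ by (1).

If $w\sim y$, then $x\succ w$. The open set $\{z\in D(x)\cup D(p)\mid x\succ z\}$ then contains $w$, so it meets $U$. By density it meets $U\cap D(x)$, which gives a point of $U\cap L$. Hence $w\succ y$.

Thus $U\cap Y$ is clopen in $Y$. Lemma A1 puts $y$ in the closure of $U$, which is again impossible.

*Step 4: Construction of the continuous preference.*

For all $x,y\in X$, write $x\succ^*y$ if $B(x,y)\ne\varnothing$. By Steps 1 and 3, $\succ^*$ agrees with $\succ$ on totally different pairs. By Axiom 2, its contour sets are unions of open sets.

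It is asymmetric. Otherwise choose $z\in B(x,y)$ and $z'\in B(y,x)\cap D(z)$. Then $z'\succ x\succ z$ and $z\succ y\succ z'$, so Step 1 gives both $z'\succ z$ and $z\succ z'$.

It is negatively transitive. Let $x\succ^*y$ and $w\in X$. Choose $z\in B(x,y)\cap D(w)$ and, by Step 3, $z'\in B(x,z)\cap D(w)$. If $z'\succ w$, then $x\succ^*w$. Otherwise $w\succsim z'\succ z$ by Step 2, so $w\succ z$ by Step 1, and $w\succ^*y$.

Define $x\succsim^*y$ to mean that $y\succ^*x$ fails. This preference is complete, transitive and continuous. By Step 2, it agrees with $\succsim$ on totally different pairs. ∎

**Moving points in an attribute domain** Let $E=X_i$. A finite set $J$ *separates* $s,t\notin J$ if some set clopen in $E\setminus J$ contains $s$ but not $t$. Given a tuple of distinct points, a *move* replaces one entry by a point outside the tuple, provided the remaining entries do not separate the old point from the new one. Moves are reversible, so they partition the tuples of a given length into classes.

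Part (ii) below uses the standard argument for unlabelled pebbles on a graph (cf. Kornhauser et al. 1984). Part (iii) is a form of the orderability theorem of Eilenberg (1941).

**Lemma A2**

(i) *Let $Z\subset E$ be finite. Join distinct $s,t\in Z$ if $Z\setminus\{s,t\}$ does not separate them. The resulting graph is connected.*

(ii) *Every $k$-tuple of distinct points can be moved to some enumeration of any given $k$-element set.*

(iii) *Ordered pairs with the same sign belong to the same class.*

**Proof** (i) Suppose $Z$ splits into nonempty sets $Z_1,Z_2$ with no edge between them. For $s\in Z_1$ and $t\in Z_2$, choose $A_{st}$ clopen in $E\setminus(Z\setminus\{s,t\})$ that contains $s$ but not $t$. The set
$$A=\bigcup_{s\in Z_1}\bigcap_{t\in Z_2}A_{st}$$
is open and contains $Z_1$. Its closure misses $Z_2$, and $A\setminus Z$ is closed in $E\setminus Z$. So $A$ is a nonempty proper clopen subset of $E$, a contradiction.

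(ii) Let $Z$ consist of the entries and the target points, and put a token on each entry. Sliding a token along an edge to an empty vertex is a move, because the other tokens lie in a set that does not separate the endpoints.

Take a leaf of a spanning tree. If it is a target, bring the nearest token to it. If it is not, empty it by shifting tokens along the path to the nearest empty vertex. Delete the leaf, with any token on it, and continue on the remaining tree. In the end the tokens occupy the targets.

(iii) By (ii) there are at most two classes of pairs, and if there are two, reversing a pair changes its class. If $E$ is orderable, moves preserve signs, so the classes are given by the two signs. It remains to show that two classes make $E$ orderable.

Write $s>t$ for membership of $(s,t)$ in one class. Each point $s$ separates every point above it from every point below it. A cycle $r>s>t>r$ would give a graph with no edges on $\{r,s,t\}$, contrary to (i). So $>$ is a linear order.

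Suppose $s$ separates two points $t,t'$ on the same side of it. By (i), both are joined to $s$ in the graph on $\{s,t,t'\}$. Then $(t,s)\to(t,t')\to(s,t')$ are moves, which puts $t,t'$ on opposite sides of $s$, a contradiction.

So if both rays at $s$ are nonempty, a clopen subset of $E\setminus\{s\}$ separating a point of one from a point of the other must be exactly one of the rays. Both rays are therefore open. This is also true if one is empty. ∎

**Proof of Proposition 2**

*Step 1: There are cofinite sets $A_i,B_i\subseteq X_i$ such that $A_i\cup B_i$ omits at most one point, and no alternative in $\prod_iA_i$ or $\prod_iB_i$ is compensable.*

If no alternative is compensable, take $A_i=B_i=X_i$. Otherwise let $(x,y,z)$ be a conflict, let $K$ be as in Lemma 1, and let $M_i$ be the class of $(x_i,y_i,z_i)$ under moves.

By Lemma 1(ii), a move in one attribute keeps a triple in $K$. So $K$ contains every triple whose $i$th coordinates form a member of $M_i$ for all $i$. Let $A_i$ and $B_i$ be the sets of first and second entries of members of $M_i$. By Lemma 1(i), neither product contains a compensable alternative.

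By Lemma A2(ii), any three distinct points of $X_i$ are the entries of a member of $M_i$. Hence $A_i$ and $B_i$ each omit at most two points, and their union omits at most one.

*Step 2: On $G=\prod_i(A_i\cap B_i)$, verdicts on totally different pairs depend only on signs.*

Take totally different $x,y\in G$ and an attribute $i$. For distinct $s,t\in X_i$, put
$$h(s,t)=v\big((s,x_{-i}),(t,y_{-i})\big).$$
At least one of $s,t$ lies in $A_i\cup B_i$. So at least one of the two alternatives is not compensable, and $h$ never takes the value $\sim$.

By Axioms 2–3, $h$ is locally constant in each variable, hence invariant under moves. By Lemma A2(iii), it depends only on the sign of $(s,t)$. Changing one attribute at a time, we obtain $F:\Sigma\to\{\succ,\prec,\bowtie\}$ such that
$$v(x,y)=F(\sigma(x,y))\tag{3}$$
for all totally different $x,y\in G$. The verdict $F(-\tau)$ is the reverse of $F(\tau)$. Let $W=F^{-1}(\succ)$, so that $W\cap(-W)=\varnothing$.

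*Step 3: Equation (3) holds for all totally different $x,y$ that are not indifferent.*

As $G$ is dense, we can perturb first $x$ and then $y$ into $G$ without changing the verdict or the signs.

*Step 4: If $x\sim p$ and $p\in D(x)$, then $x$ is unranked and $\sigma(x,p)\notin W$.*

The set $G'=G\cap D(x)\cap D(p)$ is a product of cofinite sets. No $z\in G'$ is compensable, so Step 3 and Axiom 1 give
$$g(z):=v(x,z)=F(\sigma(x,z))=F(\sigma(p,z)).$$
Fix $z_{-i}$. If $i$ is not orderable, $g$ does not depend on $z_i$. If it is orderable, say $x_i<p_i$. Then $g$ is constant for $z_i>x_i$ and constant for $z_i<p_i$. These ranges overlap and cover all admissible levels. So $g$ is constant on $G'$.

Choose $z\in G'$ between $x$ and $p$ in every orderable attribute. Then $\sigma(x,z)=\sigma(x,p)=-\sigma(p,z)$. The constant $g$ thus equals both $F(\sigma(x,p))$ and its reverse, so it is $\bowtie$. Hence $\sigma(x,p)\notin W$. Since $G'$ is dense, Axiom 2 shows that $x$ is unranked.

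Steps 3 and 4 give both clauses of Definition 2. ∎

**Proof of Theorem 3** (T2)$\Rightarrow$(T1): An intersection of strong monotone linear orders is transitive, strong monotone and without ties. For a given tree and slice $Q$, the decisive attribute is the same for all pairs in $Q$ that differ in every free attribute. So verdicts on those pairs depend only on signs, and Axioms 2–3 hold on $Q$.

(T1)$\Rightarrow$(T2): By Proposition 2 and Lemma 2, the preference on each slice $Q$ is an oligarchy of some nonempty $S(Q)\subseteq T(Q)$. By strong monotonicity, no order is reversed. For slices $Q'\subseteq Q$, we claim that
$$S(Q)\cap T(Q')\subseteq S(Q'),\tag{4}$$
$$S(Q)\subseteq T(Q')\ \Longrightarrow\ S(Q')\subseteq S(Q).\tag{5}$$

Suppose $i$ violates (4). Choose $x,y\in Q'$ with $x_i<y_i$ and $x_j>y_j$ for all other $j\in T(Q')$. Then $x\succ y$. Obtain $x'$ by adding $\varepsilon\in(0,y_i-x_i)$ to every attribute of $x$ in $T(Q)$. Then $x'\succ x\succ y$. But $x',y$ differ in all of $T(Q)$ and $x'_i<y_i$, contradicting $i\in S(Q)$.

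For (5), choose $x,y\in Q'$ with $x$ higher on $S(Q)$ and lower on $T(Q')\setminus S(Q)$. Choose $w\in Q$ strictly between them on $S(Q)$ and different from both on the rest of $T(Q)$. Then $x\succ w\succ y$. So $x\succ y$, which gives $S(Q')\subseteq S(Q)$.

For each ordering $\pi$ of $N$, let $\lambda_\pi(Q)$ be the first element of $S(Q)$ under $\pi$. Fix $x\ne y$, and let $Q'$ be the smallest slice containing both. Every slice visited in comparing them contains $Q'$. So by (4), the decisive attribute of each $\lambda_\pi$ belongs to $S(Q')$.

Conversely, let $i\in S(Q')$. Let $\pi$ list $N\setminus T(Q')$ first and $i$ next. The comparison stops at a slice $Q$ with $\lambda_\pi(Q)\in T(Q')$, which forces $S(Q)\subseteq T(Q')$. By (5), $i\in S(Q)$, so $i$ is decisive.

Thus all $n!$ trees favor $x$ exactly when $x_i>y_i$ for all $i\in S(Q')$, that is, exactly when $x\succ y$. ∎

**Proof of Theorem 4** We may take the $f_i$ to be linear. The proofs of Lemma 1 and Proposition 1 use only Lemma A1, the symmetry of total difference, and the openness and density of each $D(x)$. So we first verify Lemma A1.

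The set $D(y)$ is a union of open convex cells, each with $y$ in its closure. Passing to $Y$ removes only points of the sets $\{w\mid f_i(w)=f_i(x),\ f_j(w)=f_j(p)\}$. Such a set is empty if $f_i,f_j$ are proportional, because $p\in D(x)$. Otherwise it has codimension two. What remains of each cell is therefore connected and dense in the cell. A nonempty clopen subset of $Y$ contains one of these remainders, so its closure contains $y$.

If there is no conflict, Proposition 1 gives utility type. Otherwise take a conflict $(x,y,z)$, with $K$ as in Lemma 1. The set $O\subseteq X^3$ of triples with the same three sign vectors is open and convex. By Lemma 1(ii), the indicator of $K$ is constant on every product of three balls in $O$. Hence $O\subseteq K$.

For every $w\in X$ and small $\varepsilon>0$, the triple $(w,w+\varepsilon(y-x),w+\varepsilon(z-x))$ lies in $O$. So no alternative is compensable. Then $v$ is locally constant in each variable on totally different pairs. The same argument makes it constant on each convex set of pairs with given signs.

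Now assume transitivity. Call $a\in\mathbb R^d$ generic if $f_i(a)\ne0$ for all $i$, and let $P$ be the set of generic vectors whose signs give $\succ$. It is a nonempty union of open polyhedral cones, disjoint from $-P$.

If $a,b\in P$ and $a+b$ is generic, then $w+\varepsilon(a+b)\succ w+\varepsilon b\succ w$ for small $\varepsilon$, so $a+b\in P$. Such pairs are dense in $P\times P$. Hence $\overline P$ is a convex polyhedral cone with nonempty interior, different from $\mathbb R^d$. Its boundary lies in the union of the kernels of the $f_i$, so each facet lies in one of them. Thus $\overline P=\{a\mid\epsilon_if_i(a)\ge0\text{ for all }i\in S\}$ for some nonempty $S$ and signs $\epsilon_i$. Its generic points are exactly those of $P$. ∎

## References

Aizerman MA, Malishevski AV (1981) General theory of best variants choice: Some aspects. *IEEE Transactions on Automatic Control* 26(5):1030-1040.

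Andréka H, Ryan M, Schobbens PY (2002) Operators and laws for combining preference relations. *Journal of Logic and Computation* 12(1):13-53.

Booth R, Chevaleyre Y, Lang J, Mengin J, Sombattheera C (2010) Learning conditionally lexicographic preference relations. *Proceedings of ECAI 2010*, 269-274.

Debreu G (1954) Representation of a preference ordering by a numerical function. Thrall R, Coombs C, Davis R eds. *Decision Processes* (Wiley, New York), 159-165.

Dubra J, Maccheroni F, Ok EA (2004) Expected utility theory without the completeness axiom. *Journal of Economic Theory* 115(1):118-133.

Eilenberg S (1941) Ordered topological spaces. *American Journal of Mathematics* 63(1):39-45.

Fishburn PC (1975) Axioms for lexicographic preferences. *Review of Economic Studies* 42(3):415-419.

Gibbard A (2014) Intransitive social indifference and the Arrow dilemma. *Review of Economic Design* 18(1):3-10. Written in 1969.

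Gorno L, Rivello AT (2026) Connected incomplete preferences. arXiv:2008.04401, version of April 2026.

Goswami MP, Mitra M, Sen D (2022) A characterization of lexicographic preferences. *Decision Analysis* 19(2):170-187. arXiv:2108.03280.

Khan MA, Uyanık M (2021) Topological connectedness and behavioral assumptions on preferences: A two-way relationship. *Economic Theory* 71(2):411-460. Theorem numbering follows arXiv:1810.02004.

Kornhauser D, Miller G, Spirakis P (1984) Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *Proceedings of FOCS 1984*, 241-250.

May KO (1952) A set of independent necessary and sufficient conditions for simple majority decision. *Econometrica* 20(4):680-684.

Petri H, Voorneveld M (2016) Characterizing lexicographic preferences. *Journal of Mathematical Economics* 63:54-61.

Schmeidler D (1971) A condition for the completeness of partial preference relations. *Econometrica* 39(2):403-404.

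Sonnenschein H (1965) The relationship between transitive preference and the structure of the choice space. *Econometrica* 33(3):624-634.

Weymark JA (1984) Arrow's theorem with social quasi-orderings. *Public Choice* 42(3):235-246.
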